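# ALMOST EVERYWHERE DIFFERENTIABILITY OF THE L₁-MEDIAN AND OF GEOMETRIC QUANTILES. CENTRAL LIMIT THEOREMS IN 2-UNIFORMLY CONVEX SPACES (MIXING CASE)

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $E$ be a separable Banach space whose norm is 2-uniformly convex, but not necessarily smooth, and let $\mu$ be any probability measure on $E$ not carried by a line. We prove that at almost every level, in the Gaussian sense, the geometric quantile of $\mu$ has a first order expansion with a bounded influence function. At these levels the empirical quantile satisfies the central limit theorem in norm, with a possibly degenerate limit, for stationary observations with summable $\beta$-mixing coefficients. No density, moment or Hessian is assumed. The same holds for the L₁-median at almost every exponential reweighting of $\mu$. Both statements extend to convex Lipschitz losses with a strongly convex penalty. We also treat undersmoothed kernel estimators of conditional quantiles, under $\phi$-mixing and a non-clustering condition. Conversely, if a separable, reflexive and strictly convex space does not have cotype 2, then for any probability measure on the levels, a generic law fails the $\sqrt n$ rate at almost every level.

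**AMS subject classification:** 62G20; 60B12; 46B20; 62G08.

**Key-words and phrases:** L₁-median, geometric quantile, central limit theorem, Gaussian null set, cotype, mixing.

## 1 Introduction

### 1.1 The L₁-median and geometric quantiles. Objectives of the paper

Let $\mu$ be a probability measure on a Banach space $E$, and put
$$\varphi_\mu(\alpha)=\int(\|\alpha-y\|-\|y\|)\,\mu(dy).$$
A minimizer of $\varphi_\mu$ is an L₁-median of $\mu$ (Kemperman [16]). More generally, for $u$ in the open unit ball $B^*$ of the dual $E^*$, a minimizer $Q_\mu(u)$ of $\varphi_\mu-\langle u,\cdot\rangle$ is a geometric quantile of level $u$ (Chaudhuri [7], Koltchinskii [17]).

Cadre [3] observed that in $\mathbb R^d$, $d\ge2$, non-collinearity can play the role that a positive density plays on the real line. He gave a Hölder inequality for $\mu\mapsto Q_\mu(0)$ and applied it to conditional medians of mixing observations whose law need not be absolutely continuous. His Remarks 2.4 and 2.5 contrast this generality with the strong hypotheses under which a limit law was known. Our objective is to obtain the limit law under non-collinearity alone, and to do so in Banach spaces.

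Consistency is known in large classes of Banach spaces (Cadre [4], Romon [22]). The published infinite dimensional limit theorems that we know of concern Hilbert spaces, and assume inverse moments of the distance from the observation to the quantile (Cardot, Cénac and Zitt [5], Chakraborty and Chaudhuri [6], Romon [22]). The extension to Banach spaces is raised as a difficulty in [6]. Indeed, the usual proof inverts the Hessian of $\varphi_\mu$, and a bounded coercive Hessian would define an equivalent Hilbert norm.

We do not differentiate $\varphi_\mu$. For a 2-uniformly convex norm, the map $u\mapsto Q_\mu(u)$ is locally Lipschitz, hence differentiable almost everywhere. An exact identity converts a change of measure into a change of level. This identity involves subgradients of the norm, which may be discontinuous, but Lebesgue's differentiation theorem gives them enough continuity at almost every level. We obtain the following results.

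- In a separable 2-uniformly convex space, every non-collinear law satisfies the quantile central limit theorem at almost every level. The L₁-median satisfies it at almost every reweighting of the law. Summable $\beta$-mixing is allowed (Theorems 2.1 and 2.2), and there is a conditional version (Theorem 2.3).
- The same proof covers convex Lipschitz losses with a strongly convex penalty. This includes support vector machines with the hinge loss and a bounded kernel, at almost every reweighting of the law. Hable's central limit theorem [12] for kernel methods requires a twice differentiable loss.
- Among separable, reflexive and strictly convex spaces, cotype 2 is necessary (Theorem 2.4). For separable UMD spaces it is also sufficient, up to renorming. For the mean, the corresponding condition is type 2 (Hoffmann-Jørgensen and Pisier [13]).

Some ingredients have precedents. Empirical quantiles are studied as inverses of empirical subdifferentials in [17]. Rademacher type theorems are applied to second order properties of convex functions by Mignot [19] and by Borwein and Noll [2]. In finite dimension, Davis, Drusvyatskiy and Jiang [9] prove asymptotic normality for nonsmooth problems that have an active manifold. No such structure is used here.

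The notation is introduced in Section 1.2, the results in Section 2 and the proofs in Section 3.

### 1.2 General notations and hypotheses

Throughout, $E$ is a separable, reflexive and strictly convex real Banach space. We write $\nu f=\int f\,d\nu$ and denote by $\|\cdot\|_{TV}$ the total variation norm. The BL-metric $\pi(\nu,\nu')$ is the supremum of $|\nu f-\nu'f|$ over real functions with $\mathrm{Lip}(f)+\sup|f|\le1$. It metrizes weak convergence. The laws on $E$ that are not carried by a line form an open set $\mathcal P_0$. For $\nu\in\mathcal P_0$, the function $\varphi_\nu$ is strictly convex [16].

The positive results assume 2-uniform convexity:

**(C)** There is $\kappa>0$ such that for all $a,b\in E$,
$$\Big\|\frac{a+b}2\Big\|^2+\kappa\Big\|\frac{a-b}2\Big\|^2\le\frac{\|a\|^2+\|b\|^2}2 .$$

This holds in Hilbert spaces, in $L_p$ and the Schatten classes $S_p$ for $1<p\le2$ (Ball, Carlen and Lieb [1]), and in their subspaces.

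We treat two problems together. For a law $\nu$ on a Polish space $\mathcal Y$, let
$$\varphi_\nu(\alpha)=\int(\ell(y,\alpha)-\ell(y,0))\,\nu(dy)+r(\alpha),\qquad Q_\nu(u)=\mathop{\rm Argmin}_{\alpha\in E}\big(\varphi_\nu(\alpha)-\langle u,\alpha\rangle\big).$$

**(M)** *Median case.* Here $\mathcal Y=E$, $\ell(y,\alpha)=\|\alpha-y\|$ and $r=0$. The admissible pairs $(\nu,u)$ are those of $\mathcal P_0\times B^*$.

**(P)** *Penalized case.* The loss $\ell$ is Borel in $y$, and convex and 1-Lipschitz in $\alpha$. The penalty $r:E\to\,]-\infty,\infty]$ is proper, convex and lower semicontinuous, and for some $c>0$,
$$r(\alpha)+r(\alpha')\ge2r\Big(\frac{\alpha+\alpha'}2\Big)+c\|\alpha-\alpha'\|^2.$$
All laws and all $u\in E^*$ are admissible.

For an admissible pair the minimizer exists and is unique. For a non-admissible empirical measure, any measurable convention may be used.

A property holds at *almost every* point of an open subset of a separable Banach space if it holds $\gamma$-a.e. for every nondegenerate Gaussian measure $\gamma$ on that space. In finite dimension this is the Lebesgue notion.

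Let $t_n\to0$ be positive numbers. We say that random probability measures $\mu_n$ *approximate $\mu$ at rate $t_n$* if $\mu_n(N)=0$ a.s. for each $\mu$-null set $N$, and if
$$t_n^{-1}(\mu_n-\mu)f_n\to0\quad\text{in probability}\tag{1.1}$$
for every uniformly bounded sequence of Borel maps $f_n:\mathcal Y\to E^*$ with $\mu\|f_n\|\to0$.

An admissible pair $(\mu,u)$ is *regular* if there is a bounded Borel map $\psi:\mathcal Y\to E$ with $\mu\psi=0$ and the following property. Whenever $\mu_n$ approximates $\mu$ at a rate $t_n$, the sequence $t_n^{-1}\mu_n\psi$ is tight in $E$ and
$$\|Q_{\mu_n}(u)-Q_\mu(u)-\mu_n\psi\|=o_P(t_n).\tag{1.2}$$
We call $\psi$ the influence function. Tightness and convergence in law always refer to the norm topology.

## 2 The results

### 2.1 Almost everywhere differentiability

**Theorem 2.1** *Assume* **(C)**, *and either* **(M)** *or* **(P)**. *Let $\mu$ be any admissible law.*

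*i) For almost every admissible level $u$, the pair $(\mu,u)$ is regular.*

*ii) Fix an admissible level $u$, for instance $u=0$. Let $W$ be a separable Banach space of bounded Borel functions on $\mathcal Y$, dense in $L^1(\mu)$, with $\sup|w|\le\|w\|_W$. Put $\mu_w=e^w\mu/\mu(e^w)$. Then $(\mu_w,u)$ is regular for almost every $w\in W$.*

**Remark 2.1** Exceptional pairs exist. In the Euclidean plane, let $\mu=(\delta_0+\delta_a+\delta_b)/3$, where $a,b$ are unit vectors at angle $2\pi/3$. This is the boundary case of Remark 1.2 in [3], and the median is $0$.

Let $w_0,w_a,w_b$ be the frequencies in an i.i.d. sample, and $m_n$ the sample median. The variable $\zeta_n=\sqrt n(\|w_aa+w_bb\|-w_0)$ has a centered nondegenerate normal limit. With probability tending to 1, the first order conditions give $m_n=0$ if $\zeta_n\le0$, and $2\sqrt n\|m_n\|\ge\zeta_n$ otherwise. Every limit law of $\sqrt n\,m_n$ therefore has mass $1/2$ at the origin, so it is not Gaussian.

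**Remark 2.2** Two complements in case **(M)** are proved at the end of Section 3.1.

a) In a Hilbert space, every admissible pair with $\int\|y-Q_\mu(u)\|^{-1}\mu(dy)<\infty$ is regular. Thus the theorems below also apply under the classical hypothesis.

b) In finite dimension, Theorem 2.1 i) and Theorem 2.2 hold for every strictly convex norm. This covers the $l_q$-norms of [3].

### 2.2 Central limit theorems for mixing observations

**Theorem 2.2** *Assume* **(C)**, *and either* **(M)** *or* **(P)**. *Let $(\mu,u)$ be regular. Let $(Y_i)_{i\ge1}$ be strictly stationary with marginal law $\mu$ and $\beta$-mixing coefficients satisfying $\sum_k\beta(k)<\infty$. Put $\mu_n=n^{-1}\sum_{i\le n}\delta_{Y_i}$.*

*i) $\sqrt n(Q_{\mu_n}(u)-Q_\mu(u))$ converges in law to a centered Gaussian vector $G$ such that, for all $\xi\in E^*$,*
$$\mathbb E\langle\xi,G\rangle^2=\sum_{k\in\mathbb Z}\mathbb E\big[\langle\xi,\psi(Y_1)\rangle\langle\xi,\psi(Y_{1+|k|})\rangle\big].$$

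*ii) Suppose that the $Y_i$ are independent, and let $\hat\mu_n$ be Efron's bootstrap measure. The conditional law of $\sqrt n(Q_{\hat\mu_n}(u)-Q_{\mu_n}(u))$ given the sample converges weakly, in probability, to the law of $G$.*

**Remark 2.3** The limit may be degenerate. For example, it vanishes if $Q_\mu$ stays at an atom of $\mu$ on a neighborhood of $u$.

We turn to conditional quantiles. Let $(X_i,Y_i)$ take values in $\mathbb R^p\times E$, and let $\mu_{x'}$ be a version of the law of $Y_1$ given $X_1=x'$. Fix a point $x$ and bandwidths $h_n\to0$. Put
$$K_i=K\Big(\frac{x-X_i}{h_n}\Big),\qquad \mu_x^n=\frac{\sum_{i\le n}K_i\delta_{Y_i}}{\sum_{i\le n}K_i},\qquad k_n=\frac{n(\mathbb EK_1)^2}{\mathbb EK_1^2},$$
$$p_n=P(|X_1-x|\le h_n),\qquad M(h)=\sup_{|x'-x|\le h}\pi(\mu_{x'},\mu_x).$$
None of the following assumptions involves a density.

**(A1)** The sequence $(X_i,Y_i)$ is strictly stationary and $\phi$-mixing, with $\sum_k\phi(k)<\infty$.

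**(A2)** $K$ is Borel and $c_KI_{\{|z|\le1\}}\le K(z)\le I_{\{|z|\le1\}}$ for some $c_K>0$.

**(A3)** $np_n\to\infty$ and $np_nM(h_n)\to0$.

**(A4)** For each $k\ge1$, $P(|X_1-x|\le h_n,\ |X_{1+k}-x|\le h_n)=o(p_n)$.

**Theorem 2.3** *Assume* **(C)**, **(M)**, **(A1)**-**(A4)** *and $\mu_x\in\mathcal P_0$. For every $u$ such that $(\mu_x,u)$ is regular, hence for almost every $u\in B^*$,*
$$\sqrt{k_n}\,\big(Q_{\mu_x^n}(u)-Q_{\mu_x}(u)\big)$$
*converges in law to a centered Gaussian vector having the covariance of $\psi$ under $\mu_x$.*

### 2.3 Necessity of cotype 2

The space $E$ has cotype 2 if there is $C$ such that
$$\Big(\sum_j\|x_j\|^2\Big)^{1/2}\le C\,\mathbb E\Big\|\sum_j\gamma_jx_j\Big\|$$
for all finite families $(x_j)$, the $\gamma_j$ being independent standard normal variables. This is equivalent to the definition with random signs ([18], Chapter 9). In this section we are in case **(M)**, and $\mu_n$ is the empirical measure of an i.i.d. sample.

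**Theorem 2.4** *Let $E$ be separable, reflexive and strictly convex, and not of cotype 2. Let $\lambda$ be any Borel probability measure on $B^*$. There is a dense $G_\delta$ set of laws $\mu\in\mathcal P_0$ such that, for $\lambda$-a.e. $u$, the sequence $\sqrt n\|Q_{\mu_n}(u)-Q_\mu(u)\|$ is not bounded in probability.*

The choice $\lambda=\delta_0$ gives a statement about the L₁-median.

Say that a norm has the *quantile central limit property* if, for every $\mu\in\mathcal P_0$ and almost every $u\in B^*$, $\sqrt n(Q_{\mu_n}(u)-Q_\mu(u))$ has a Gaussian limit. Recall that a space is UMD if martingale differences with values in it are unconditional in $L^2$.

**Corollary 2.1** *A separable UMD space admits an equivalent strictly convex norm with the quantile central limit property if and only if it has cotype 2. For $1<p<\infty$, the usual norms of $L_p[0,1]$, $l_p$ and $S_p$ have this property if and only if $p\le2$.*

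**Remark 2.4** Outside the UMD class, we do not close the gap between cotype 2 and the existence of an equivalent norm satisfying **(C)**.

## 3 Proofs

The positive constants $c$ and $C$ may change from line to line.

### 3.1 Proof of Theorem 2.1

A *score* for an admissible pair $(\nu,u)$ is a Borel map $g$ from $\mathcal Y$ to the closed unit ball of $E^*$ such that, with $m=Q_\nu(u)$,
$$g(y)\in\partial\ell(y,\cdot)(m)\quad\nu\text{-a.e.},\qquad u-\nu g\in\partial r(m).\tag{3.1}$$
Scores exist. Indeed, $u\in\partial\varphi_\nu(m)$, and the sum rule applies because the integral term is continuous. Moreover, on a separable space, each subgradient of an integral of convex 1-Lipschitz functions is the integral of a measurable selection of their subdifferentials ([8], Theorem 2.7.2).

Suppose that the first inclusion in (3.1) also holds $\nu'$-a.e., and put $u'=u+(\nu'-\nu)g$. Integrating the subgradient inequality gives $u'\in\partial\varphi_{\nu'}(m)$. Hence, if $(\nu',u')$ is admissible, $g$ is a score for it and
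$$Q_{\nu'}\big(u+(\nu'-\nu)g\big)=Q_\nu(u).\tag{3.2}$$

We need three lemmas, which are proved after the theorem.

**Lemma 3.1** *Under the hypotheses of Theorem 2.1, every admissible pair has a neighborhood, for the weak topology on laws, in which*

*i) $\|Q_\nu(v)-Q_{\nu'}(v')\|\le C(\|v-v'\|+\|\nu-\nu'\|_{TV})$;*

*ii) in case* **(M)**, *$\|Q_\nu(v)-Q_{\nu'}(v)\|^2\le C\pi(\nu,\nu')$.*

Assertion ii) is a version of Theorem 2.1 of [3]. We give an independent proof, because the positivity of the Hessian used there can fail for the $l_q$-norm with $q>2$. For instance, the uniform law on $\pm e_1,\pm e_2$ has $\varphi_\mu(te_1)\sim|t|^q/(2q)$.

**Lemma 3.2** *Under the same hypotheses, let $g$ be a score for $(\mu,u)$. Let $V$ be a closed subspace of $E^*$ containing $g(y)-\mu g$ for $\mu$-a.e. $y$, and let $D:V\to E$ be bounded and linear. Assume that for each $v$ in a dense subset $V_0$ of $V$, there are levels $u_t$ and scores $g_t$ for $(\mu,u_t)$ such that, as $t\searrow0$,*
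$$\frac{u_t-u}t\to v,\qquad \frac{Q_\mu(u_t)-Q_\mu(u)}t\to Dv,\qquad \mu\|g_t-g\|\to0.$$
*Then $(\mu,u)$ is regular, with $\psi=-D(g-\mu g)$.*

**Lemma 3.3** *Let $Z$ and $L$ be separable Banach spaces, $\Omega\subset Z$ an open set and $q:\Omega\to E$ a locally Lipschitz map. Let $\mathcal S$ be a closed subset of $\Omega\times L$ whose sections $\mathcal S_z$ are nonempty subsets of the unit ball. Let $\gamma$ be a nondegenerate Gaussian measure on $Z$.*

*There is a dense set $Z_0\subset Z$ such that the following holds for $\gamma$-a.e. $z\in\Omega$. The map $q$ is Gâteaux differentiable at $z$, and there is $g\in\mathcal S_z$ such that, for each $v\in Z_0$, one can find $s(t)$ and $g_t$ with*
$$s(t)/t\to1,\qquad g_t\in\mathcal S_{z+s(t)v},\qquad g_t\to g\qquad(t\searrow0).$$

**Proof of Theorem 2.1** The space $L=L^1(\mu;E^*)$ is separable, since $E^*$ is.

*i)* Let $Z=E^*$, let $\Omega$ be the set of admissible levels, and put $q=Q_\mu$. By Lemma 3.1, $q$ is locally Lipschitz. Let $\mathcal S_u$ be the set of scores for $(\mu,u)$. The set $\mathcal S$ is closed, because $L^1$ convergence gives an a.e. convergent subsequence and subdifferentials have closed graphs.

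At a point $u$ given by Lemma 3.3, we apply Lemma 3.2 with $V=E^*$, $D=q'(u)$ and $u_t=u+s(t)v$. This proves i).

*ii)* Let $Z=\Omega=W$ and $q(w)=Q_{\mu_w}(u)$. The map $w\mapsto\mu_w$ is Lipschitz in total variation, so $q$ is locally Lipschitz. Let $\mathcal S_w$ be the set of scores for $(\mu_w,u)$. As before, $\mathcal S$ is closed.

Take $w$ and $g$ given by Lemma 3.3, and write $\nu=\mu_w$. Define a bounded operator $A:W\to E^*$ by
$$Af=-\nu\big(f\,(g-\nu g)\big).$$
Let $f\in Z_0$, $s=s(t)$ and $u_t=u+(\nu-\mu_{w+sf})g_t$. By (3.2), for small $t$, $g_t$ is a score for $(\nu,u_t)$ and $Q_\nu(u_t)=q(w+sf)$. The density of $\mu_{w+sf}$ with respect to $\nu$ is $1+s(f-\nu f)+O(s^2)$, uniformly on $\mathcal Y$. Consequently,
$$\frac{u_t-u}t\to Af,\qquad\frac{Q_\nu(u_t)-Q_\nu(u)}t\to q'(w)f.$$
Lemma 3.1 now gives $\|q'(w)f\|\le C\|Af\|$ on $Z_0$, and by continuity on $W$. So the formula $D(Af)=q'(w)f$ defines a bounded operator on the closure $V$ of $A(W)$.

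If $x\in E$ annihilates $V$, then $\langle g-\nu g,x\rangle=0$ a.e., because $W$ is dense in $L^1(\nu)$. Let $x$ run through a countable dense subset of the annihilator. Since $E$ is reflexive, we get $g-\nu g\in V$ a.e. Lemma 3.2, with $V_0=A(Z_0)$, completes the proof. □

**Proof of Lemma 3.1** Consider case **(M)** and an admissible pair $(\mu,u)$. Choose $\varrho\in\,]\|u\|,1[$ and $T$ with $\mu(\|y\|\ge T)<(1-\varrho)/4$. This inequality persists for $\nu$ near $\mu$. For $\|v\|<\varrho$, it gives
$$\varphi_\nu(\alpha)-\langle v,\alpha\rangle\ge\frac{1-\varrho}2\|\alpha\|-2T.$$
Since $\varphi_\nu(0)=0$, it follows that
$$\|Q_\nu(v)\|\le R:=4T/(1-\varrho).\tag{3.3}$$
This step does not use **(C)**.

Take three affinely independent points $y_1,y_2,y_3$ in the support of $\mu$. For small $\delta$, no line meets all three open balls $B(y_j,2\delta)$. Thus every line is at distance at least $\delta$ from one of the balls $B(y_j,\delta)$. The $\nu$-masses of these balls are bounded below for $\nu$ near $\mu$.

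Let $\alpha\ne\alpha'$ have norms at most $R$. Choose such a ball for the line through $\alpha$ and $\alpha'$, and let $y$ belong to it. Put $a=\alpha-y$ and $b=\alpha'-y$. We may assume that
$$\delta\le\|a\|\le\|b\|\le R':=R+\delta+\max_j\|y_j\|.$$
Let $\hat a=a/\|a\|$, $\hat b=b/\|b\|$ and $\eta=\|\hat a-\hat b\|$. From $a+b=\|a\|(\hat a+\hat b)+(\|b\|-\|a\|)\hat b$ and **(C)**, we get
$$\|a\|+\|b\|-\|a+b\|\ge\|a\|(2-\|\hat a+\hat b\|)\ge\kappa\delta\eta^2/4.$$
Moreover, $\hat a-\hat b=(\alpha-\alpha')/\|a\|+sb$, where $s=1/\|a\|-1/\|b\|$. The distance from $b$ to $\mathbb R(\alpha-\alpha')$ is at least $\delta$, so $\eta\ge s\delta$. Therefore
$$\|\alpha-\alpha'\|\le R'(1+R'/\delta)\,\eta.$$
Since $\|a\|+\|b\|-\|a+b\|\ge0$ for all other $y$, integration yields
$$\varphi_\nu(\alpha)+\varphi_\nu(\alpha')\ge2\varphi_\nu\Big(\frac{\alpha+\alpha'}2\Big)+c\|\alpha-\alpha'\|^2.\tag{3.4}$$
In case **(P)**, (3.4) holds everywhere by assumption.

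In either case, let $\alpha=Q_\nu(v)$ and $\alpha'=Q_{\nu'}(v')$. By (3.4) and the minimality of $\alpha$,
$$\varphi_\nu(\alpha')-\varphi_\nu(\alpha)-\langle v,\alpha'-\alpha\rangle\ge c\|\alpha-\alpha'\|^2.$$
Adding the symmetric inequality, we obtain
$$2c\|\alpha-\alpha'\|^2\le\langle v-v',\alpha-\alpha'\rangle+\int\big(\ell(y,\alpha')-\ell(y,\alpha)\big)(\nu-\nu')(dy).$$
The integrand is bounded by $\|\alpha-\alpha'\|$, which proves i). In case **(M)** it is 2-Lipschitz in $y$ and bounded by $2R$, which proves ii). □

**Proof of Lemma 3.2** Let $\mu_n$ approximate $\mu$ at rate $t_n$, and write $\mathbb G_n=t_n^{-1}(\mu_n-\mu)$.

We first draw two consequences of (1.1). Apply it to $\epsilon_nf$, with $f$ bounded and $\epsilon_n\to0$ arbitrary. This shows that $\mathbb G_nf$ is bounded in probability. Hence $\mu_n\to\mu$ weakly in probability, and $\mathbb G_nf$ is tight when $f$ is simple.

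Next, for each $\eta>0$ there are $\delta>0$ and $n_0$ such that $P(\|\mathbb G_nf\|>\eta)\le\eta$ whenever $n\ge n_0$, $\sup\|f\|\le2$ and $\mu\|f\|\le\delta$. Otherwise one could extract a sequence violating (1.1). Approximating $g$ in $L^1$ by simple maps, we deduce that $Z_n=\mathbb G_ng$ is tight. Moreover, $Z_n=t_n^{-1}\mu_n(g-\mu g)\in V$ a.s.

Put
$$T_n(v)=\frac{Q_{\mu_n}(u+t_nZ_n+t_nv)-Q_\mu(u)}{t_n}.$$
By Lemma 3.1, with probability tending to 1, $T_n$ is defined and $C$-Lipschitz on the ball of radius $t_n^{-1/2}$ in $E^*$.

Fix $v\in V_0$ and let
$$v_n=\frac{u_{t_n}-u}{t_n}+\mathbb G_n(g_{t_n}-g).$$
By (1.1), $v_n\to v$ in probability. We have
$$u+t_nZ_n+t_nv_n=u_{t_n}+(\mu_n-\mu)g_{t_n}.$$
Hence (3.2) gives, with probability tending to 1, the exact equality
$$T_n(v_n)=\frac{Q_\mu(u_{t_n})-Q_\mu(u)}{t_n}.$$
The right hand side tends to $Dv$. By the Lipschitz property, $T_n(v)\to Dv$ in probability. A finite covering argument then shows that this convergence is uniform on compact subsets of $V$.

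As $Z_n$ is tight in $V$, we conclude that
$$\frac{Q_{\mu_n}(u)-Q_\mu(u)}{t_n}=T_n(-Z_n)=-DZ_n+o_P(1).$$
Finally, $-DZ_n=t_n^{-1}\mu_n\psi$ is tight in $E$, since $D$ is continuous. □

**Proof of Lemma 3.3** A locally Lipschitz map from an open subset of a separable Banach space into a reflexive space is Gâteaux differentiable $\gamma$-a.e., with a bounded linear derivative. This is the infinite dimensional Rademacher theorem, in the Gaussian form due to Phelps [20].

By the Jankov-von Neumann theorem ([15], Theorem 18.1), $\mathcal S$ has a universally measurable selection. So there are a Borel set $\Omega'\subset\Omega$ with $\gamma(\Omega\setminus\Omega')=0$ and a Borel selection $z\mapsto g^z$ on $\Omega'$. Define $F:Z\to L\times\mathbb R$ by $F(z)=(g^z,1)$ on $\Omega'$ and $F(z)=0$ elsewhere. We equip $L\times\mathbb R$ with the sum norm.

Let $Z_0$ be a countable subset of the Cameron-Martin space of $\gamma$ that is dense in $Z$. For $v\in Z_0$, let $N_v$ be the Borel set of points $z$ at which
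$$\frac1t\int_0^t\|F(z+sv)-F(z)\|\,ds\tag{3.5}$$
does not tend to $0$ as $t\searrow0$. By Lebesgue's differentiation theorem for Bochner integrals, $N_v$ meets every line parallel to $v$ in a null set. Fubini's theorem gives $\int\gamma(N_v-sv)\,ds=0$. Translation by $sv$ preserves $\gamma$-null sets, so $\gamma(N_v)=0$.

Let $z\in\Omega'$ lie outside all the sets $N_v$, and put $g=g^z$. Given $v\in Z_0$, let $\eta(t)\to0$ be a positive upper bound for (3.5). For small $t$, the interval $[(1-\sqrt{\eta(t)})t,t]$ contains a point $s(t)$ at which the integrand is at most $\sqrt{\eta(t)}<1$. The second coordinate of $F$ forces $z+s(t)v\in\Omega'$. We take $g_t=g^{z+s(t)v}$. □

**Proof of Remark 2.2** *a)* Identify $E^*$ with $E$. Let $m=Q_\mu(u)$, and put $S(z)=z/\|z\|$, with $S(0)=0$. For $h\in E$, the map $g_t(y)=S(m+th-y)$ is a score for the level $u_t=\mu g_t$, and $Q_\mu(u_t)=m+th$.

We have $\|g_t(y)-g_0(y)\|\le2t\|h\|/\|m-y\|$. By dominated convergence, $g_t\to g_0$ in $L^1$ and $(u_t-u)/t\to Hh$, where $H$ is bounded and self-adjoint. Lemma 3.1 gives $\|h\|\le C\|Hh\|$, so $H$ is invertible. Apply Lemma 3.2 with $D=H^{-1}$.

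*b)* In finite dimension, the monotone map $Q_\mu$ is continuous, by (3.3) and uniqueness. It is differentiable a.e., as is every monotone map on an open subset of $\mathbb R^d$ (Mignot [19]). This replaces Rademacher's theorem.

It remains to replace the Lipschitz property of $T_n$ in Lemma 3.2. Along a further subsequence of any given subsequence, we have a.s. $v_n\to v$ and $T_n(v_n)\to Dv$ for all $v$ in a countable dense set. Let $z_n\to z$ and $h_n=T_n(z_n)$. By monotonicity,
$$\langle z_n-v_n,h_n-T_n(v_n)\rangle\ge0.$$
If $(h_n)$ were unbounded, a limit $h$ of $h_n/\|h_n\|$ would satisfy $\langle z-v,h\rangle\ge0$ for all $v$, which is impossible. Every limit $h$ of $(h_n)$ satisfies $\langle z-v,h-Dv\rangle\ge0$ for all $v$. Letting $v$ approach $z$ from each direction gives $h=Dz$. So $T_n\to D$ uniformly on compact sets, in probability, as required.

Finally, the proof of Theorem 2.2 uses **(C)** only through Lemma 3.4 below. That lemma holds in finite dimension by equivalence of norms. □

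### 3.2 Proofs of Theorems 2.2 and 2.3

The next inequality is of the type obtained by Dedecker and Merlevède [10]. We include its short proof.

**Lemma 3.4** *Assume* **(C)**. *If $(\xi_i)$ are bounded random vectors in $E^*$, adapted to a filtration $(\mathcal F_i)$, then*
$$\mathbb E\Big\|\sum_{i\le n}\xi_i\Big\|^2\le C\sum_{i\le j\le n}\mathbb E\big[\|\xi_i\|\,\|\mathbb E(\xi_j|\mathcal F_i)\|\big].$$

**Proof** By **(C)**, $\|\cdot\|^2/2$ is strongly convex on $E$. Its conjugate, which is $\|\cdot\|^2/2$ on $E^*$, therefore has a Lipschitz derivative $J:E^*\to E$. With $S_j=\xi_1+\dots+\xi_j$, we get
$$\|S_j\|^2\le\|S_{j-1}\|^2+2\sum_{i<j}\langle\xi_j,J(S_i)-J(S_{i-1})\rangle+C\|\xi_j\|^2.$$
The vector $J(S_i)-J(S_{i-1})$ is $\mathcal F_i$-measurable, with norm at most $C\|\xi_i\|$. Take expectations and sum over $j$. □

**Proof of Theorem 2.2** Let $f:\mathcal Y\to E^*$ be bounded by $b$, and put $\xi_i=f(Y_i)-\mu f$. For the natural filtration,
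$$\mathbb E\|\mathbb E(\xi_{i+k}|\mathcal F_i)\|\le2b\beta(k),$$
with the convention $\beta(0)=1$. By Lemma 3.4,
$$n\,\mathbb E\|(\mu_n-\mu)f\|^2\le C_b\sum_{k\ge0}\min(\mu\|f\|,\beta(k)).$$
The right hand side tends to $0$ with $\mu\|f\|$. So $\mu_n$ approximates $\mu$ at rate $n^{-1/2}$. Hence (1.2) holds and $\sqrt n\,\mu_n\psi$ is tight.

A bounded, centered, stationary real sequence with summable strong mixing coefficients satisfies the central limit theorem, the limiting variance being the sum of its covariances (Ibragimov [14]). Applied to each sequence $\langle\xi,\psi(Y_i)\rangle$, $\xi\in E^*$, this identifies the limit and proves i).

For ii), apply Lemma 3.4 conditionally on the sample. We get
$$n\,\mathbb E\|(\hat\mu_n-\mu_n)f\|^2\le C\mu\|f\|^2.$$
So $\hat\mu_n$ also approximates $\mu$ at rate $n^{-1/2}$. Subtracting the two expansions (1.2),
$$\sqrt n(Q_{\hat\mu_n}(u)-Q_{\mu_n}(u))=\sqrt n(\hat\mu_n-\mu_n)\psi+o_P(1).$$
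The bootstrap of the mean is consistent for every square integrable random vector that satisfies the central limit theorem in a separable Banach space (Giné and Zinn [11]). By the proof of i), this applies to $\psi(Y_1)$. □

**Proof of Theorem 2.3** The laws $\mu_{x'}$ may be singular with respect to $\mu_x$, so we begin with a coupling.

Let $d(y,y')=\min(\|y-y'\|,2)$. By Kantorovich-Rubinstein duality, the optimal transport cost for $d$ lies between $\pi$ and $2\pi$. Optimal couplings of $\mu_{x'}$ and $\mu_x$ can be chosen measurably in $x'$ ([24], Corollary 5.22). Let $(U_i)$ be i.i.d. uniform variables, independent of the data. We can then construct $Y_i'$ as a fixed function of $(X_i,Y_i,U_i)$, so that $Y_i'$ has law $\mu_x$, is independent of $X_i$, and satisfies
$$\mathbb E(d(Y_i,Y_i')\,|\,X_i)\le2\pi(\mu_{X_i},\mu_x).\tag{3.6}$$
The sequence $(X_i,Y_i,Y_i')$ is stationary, and its mixing coefficients are at most $\phi(k)$. We set $\phi(0)=1$.

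For $f$ bounded by $b$, the vectors $\xi_i=K_i(f(Y_i')-\mu_xf)$ are centered. They satisfy
$$\mathbb E\|\xi_i\|\le2p_n\mu_x\|f\|,\qquad\|\mathbb E(\xi_{i+k}|\mathcal F_i)\|\le4b\phi(k)\quad\text{a.s.}$$
Lemma 3.4 gives $\mathbb E\|\sum_{i\le n}\xi_i\|^2\le C_b\,np_n\,\mu_x\|f\|$. In the same way, $\mathrm{Var}(\sum K_i)\le Cnp_n$, so that $\sum K_i/(n\mathbb EK_1)\to1$ in probability.

By **(A2)**, $k_n$ is of exact order $np_n$. Therefore
$$\mu_n'=\frac{\sum K_i\delta_{Y_i'}}{\sum K_i}$$
approximates $\mu_x$ at rate $k_n^{-1/2}$. (We set $\mu_n'=\mu_x$ when the denominator vanishes.)

By (3.6), $\pi(\mu_x^n,\mu_n')=O_P(M(h_n))$. The Hölder inequality of Lemma 3.1 ii) and **(A3)** give
$$\|Q_{\mu_x^n}(u)-Q_{\mu_n'}(u)\|=O_P(M(h_n)^{1/2})=o_P(k_n^{-1/2}).$$
In view of (1.2), it remains to identify the limit of the tight sequence $\sqrt{k_n}\,\mu_n'\psi$.

Fix $\xi\in E^*$ and put $\chi=\langle\xi,\psi\rangle$. We may assume that $\mu_x\chi^2>0$. At lag $k\ge1$, the covariance of the variables $K_i\chi(Y_i')$ is bounded by $Cp_n\phi(k)$, and it is $o(p_n)$ by **(A4)**. Dominated convergence gives
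$$\mathrm{Var}\Big(\sum_{i\le n}K_i\chi(Y_i')\Big)\sim n\,\mathbb EK_1^2\;\mu_x\chi^2\to\infty.$$
The summands are uniformly bounded, so Lindeberg's condition holds. For a centered triangular array whose $\phi$-mixing coefficients tend to $0$ uniformly in the rows, this condition implies the central limit theorem (Utev [23]). Hence $\sqrt{k_n}\,\mu_n'\chi$ converges in law to $N(0,\mu_x\chi^2)$. □

### 3.3 Proofs of Theorem 2.4 and Corollary 2.1

For $\mu\in\mathcal P_0$ and $a\ge1$, put
$$p_{n,a}(\mu,u)=P_\mu\big(\mu_n\in\mathcal P_0,\ \sqrt n\|Q_{\mu_n}(u)-Q_\mu(u)\|>a\big).$$
Let $O_a(\lambda)$ be the set of $\mu\in\mathcal P_0$ such that $\int p_{n,a}(\mu,u)\lambda(du)>1/4$ for some $n$. The theorem follows from the next lemma, whose proof comes afterwards.

**Lemma 3.5** *Under the hypotheses of Theorem 2.4, $O_a(\lambda)$ is open and dense in the space of all laws on $E$.*

**Proof of Theorem 2.4** Let $\mathcal A$ be a countable algebra generating the Borel sets of $B^*$. Intersect the sets $O_a(\lambda(\cdot|A))$ over all integers $a\ge1$ and all $A\in\mathcal A$ with $\lambda(A)>0$. By Baire's theorem, the intersection is a dense $G_\delta$.

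For $\mu$ in this set, consider the decreasing limit
$$b(u)=\lim_{a\to\infty}\sup_np_{n,a}(\mu,u).$$
Then $\int_Ab\,d\lambda\ge\lambda(A)/4$ for all $A\in\mathcal A$, and hence for all Borel sets $A$. So $b\ge1/4$ $\lambda$-a.e., which excludes boundedness in probability. □

**Proof of Lemma 3.5** *Openness.* Let $(\nu_k,u_k)\to(\nu,u)$ in $\mathcal P_0\times B^*$. The points $Q_{\nu_k}(u_k)$ are bounded, by (3.3). By the definition of $\pi$, $\varphi_{\nu_k}\to\varphi_\nu$ uniformly on bounded sets. Reflexivity, weak lower semicontinuity and uniqueness then imply that $Q_{\nu_k}(u_k)\to Q_\nu(u)$ weakly.

Consequently, $\|Q_\nu(u)-Q_{\nu'}(u)\|$ is lower semicontinuous in $(\nu,\nu',u)$. The event defining $p_{n,a}$ is thus open in $(\mu,y_1,\dots,y_n,u)$. By the portmanteau theorem, $\mu\mapsto\int p_{n,a}(\mu,u)\lambda(du)$ is lower semicontinuous. So $O_a(\lambda)$ is open.

*Density.* The set $\mathcal P_0$ is dense, since $E$ is infinite dimensional. Fix $\nu\in\mathcal P_0$, and take $\epsilon>0$ so small that $B_\epsilon=\{\|u\|\le1-3\epsilon\}$ has $\lambda$-measure at least $0.95$. We construct an element of $O_a(\lambda)$ within distance $3\epsilon$ of $\nu$. Put $\theta=\epsilon/(400a)$.

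*Step 1: a direction that is flat at most levels.* Since $E$ does not have cotype 2, there are nonzero vectors $x_1,\dots,x_N$ such that $\Gamma=\sum\gamma_jx_j$ satisfies
$$\mathbb E\|\Gamma\|\le\epsilon,\qquad\sum_j\|x_j\|^2\ge20/\theta.$$
Let $\nu_1\in\mathcal P_0$ be the convolution of $\nu$ with the law of $\Gamma$. Up to an additive constant, $\varphi_{\nu_1}(\alpha)=\mathbb E\varphi_\nu(\alpha+\Gamma)$. This function is smooth along the vectors $x_j$, with third derivatives bounded uniformly in $\alpha$.

Let $q_j(\alpha)\ge0$ be its second derivative along $x_j$, and put $\Phi(z)=\varphi_\nu(\alpha+\sum z_jx_j)$ for $z\in\mathbb R^N$. Gaussian integration by parts gives
$$\sum_jq_j(\alpha)=\mathbb E\sum_j\gamma_j\,\partial_j\Phi(\gamma_1,\dots,\gamma_N)\le\mathbb E\|\Gamma\|\le1.$$
The first inequality holds because $\varphi_\nu$ is 1-Lipschitz.

For $u\in B_\epsilon$, write $u'=u/(1-\epsilon)$ and $m=Q_{\nu_1}(u')$. Integrating the last bound, we find an index $j$ such that
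$$\int_{B_\epsilon}q_j(m)\,\lambda(du)\le\theta\|x_j\|^2/20.$$
Let $e=x_j/\|x_j\|$ and $F=\varphi_{\nu_1}-\langle u',\cdot\rangle$. By Markov's inequality and Taylor's formula, there are $s_0>0$ and $A\subset B_\epsilon$ with $\lambda(A)\ge0.9$ such that
$$F(m+se)\le F(m)+\theta s^2\qquad(u\in A,\ 0\le s\le s_0).$$

*Step 2: sensitivity to the level.* By Mazur's theorem, the norm of a separable Banach space is Gâteaux differentiable on a dense set. Choose a unit vector $x$ with $\|x-e\|\le1/2$ at which the norm has a derivative $f$. Then $\|f\|=1$ and $\langle f,e\rangle\ge1/2$.

For $u\in A$ and small $t>0$, put $m_t=Q_{\nu_1}(u'+tf)$. Compare $m_t$ with $m+se$ and use $F(m_t)\ge F(m)$. This gives
$$t\langle f,m_t-m\rangle\ge ts/2-\theta s^2.$$
Taking $s=t/(4\theta)$, we obtain, for all small $t$ and all $u\in A$,
$$\|m_t-m\|\ge t/(16\theta).\tag{3.7}$$

*Step 3: distant atoms change the level.* For $0\le\tau\le1$ and $R>0$, let
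$$\rho_{R,\tau}=(1-\epsilon)\nu_1+\frac\epsilon2\big((1+\tau)\delta_{Rx}+(1-\tau)\delta_{-Rx}\big).$$
Then $\pi(\rho_{R,\tau},\nu)\le3\epsilon$. As $R\to\infty$, $\varphi_{\rho_{R,\tau}}$ converges pointwise and from above to
$$(1-\epsilon)\varphi_{\nu_1}-\epsilon\tau\langle f,\cdot\rangle.$$
For $u\in A$, the points $Q_{\rho_{R,\tau}}(u)$ therefore form a minimizing family for the limit problem. That problem is coercive and strictly convex. So these points converge weakly to its solution $m_t$, where $t=\epsilon\tau/(1-\epsilon)$.

Take $\tau=1/(10\sqrt n)$. We choose $n$ so large that (3.7) applies, and that $P(\mu_n\in\mathcal P_0)\ge0.95$ under $\rho_{R,0}$ for every $R$. The second requirement can be met because $\rho_{R,0}\ge(1-\epsilon)\nu_1$.

By (3.7), $\sqrt n\|m_t-m\|\ge2.5a$ on $A$. The norm is weakly lower semicontinuous. Hence, for large $R$,
$$\sqrt n\,\|Q_{\rho_{R,\tau}}(u)-Q_{\rho_{R,0}}(u)\|>2a\tag{3.8}$$
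on a set of levels of $\lambda$-measure at least $0.8$.

*Step 4: Le Cam's two point argument.* The $\chi^2$-divergence of $\rho_{R,\tau}$ from $\rho_{R,0}$ is at most $\epsilon\tau^2$. So the probabilities that the two $n$-samples give to any event differ by at most
$$\tfrac12(e^{n\tau^2}-1)^{1/2}\le0.1.$$
When (3.8) holds and $\mu_n\in\mathcal P_0$, the point $Q_{\mu_n}(u)$ is farther than $a/\sqrt n$ from at least one of the two quantiles. For these levels, therefore,
$$p_{n,a}(\rho_{R,0},u)+p_{n,a}(\rho_{R,\tau},u)\ge0.95-0.1.$$
The $\lambda$-integral of this sum is at least $0.8\times0.85>1/2$. So one of the two laws belongs to $O_a(\lambda)$. □

**Proof of Corollary 2.1** UMD spaces are reflexive. If a UMD space has cotype 2, unconditionality gives
$$\sum_k\mathbb E\|d_k\|^2\le C\,\mathbb E\Big\|\sum_kd_k\Big\|^2$$
for all martingale differences $(d_k)$. By Pisier's renorming theorem [21], this inequality yields an equivalent norm satisfying **(C)**. Theorems 2.1 and 2.2 apply to that norm.

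If the space does not have cotype 2, equip it with any equivalent strictly convex norm. Apply Theorem 2.4, with $\lambda$ a nondegenerate Gaussian measure conditioned on $B^*$. This shows that the quantile central limit property fails.

Finally, $L_p[0,1]$, $l_p$ and $S_p$ satisfy **(C)** for $1<p\le2$. For $2<p<\infty$, they are reflexive and strictly convex, and they contain $l_p$, which does not have cotype 2. □
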